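\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\newenvironment{proof}{\noindent{\bf Proof:\;}}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\sos}{\varepsilon^{\mathrm{sos}}}
\newcommand{\LL}{\mathcal L}
\newcommand{\QQ}{\mathscr Q}

\title{\bf Superconvergence of linear conic relaxations along
linear quadratic optimal trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The moment-SOS hierarchy produces polynomial lower bounds that converge to
the value function along optimal trajectories. The speed of this convergence
is studied for linear quadratic problems with inactive ball constraints.
For a controllable system with positive definite running cost, no terminal
cost, a diagonalizable Hamiltonian matrix and a generic initial state, the
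error at order $k$ is at most $\exp(-ck^2\log k)$. For the scalar regulator
considered by Henrion and Pauwels, the error is $\exp(-\Theta(k^2\log k))$
from a nonzero initial state, but $\exp(-\Theta(k))$ from any initial
distribution that is not a Dirac mass. For each $n\geq2$, a problem with $n$
states and error $\exp(-\Theta(k^{n+1}\log k))$ is constructed. The lower
bounds apply to all polynomial subsolutions, with or without a
sum-of-squares certificate.
\end{abstract}

\section{Motivation}

In \cite{lhpt}, polynomial optimal control problems are written as linear
programs (LPs) on measures and solved with a hierarchy of moment and
sum-of-squares (SOS) relaxations. Henrion and Pauwels \cite{hp} showed that
the resulting lower bounds on the value function converge uniformly along
optimal trajectories. They extended this to a distribution of initial states,
and illustrated the extension on a scalar linear quadratic regulator. Their
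two theorems give no rate, and do not distinguish one trajectory from many.

A rate $O(1/\log\log k)$ in the relaxation order $k$ was later obtained for
discounted optimal control in \cite{khj}. It was improved in \cite{stl} to a
logarithmic rate, and to a polynomial rate under further assumptions. Outside
optimal control, a superpolynomial rate is known for exit problems of
diffusions \cite{st}, rates of exponential type for nondegenerate static
problems \cite{br}, and the sharp worst-case rate $k^{-2}$ for univariate
static problems \cite{hs}. The usual approach is to approximate a dual
solution uniformly on the constraint set. A linear quadratic problem with one
initial state has a dual solution of exponential type in time, for which
Taylor truncation gives an error $\exp(-ck\log k)$.

Our purpose is to show that convergence along a trajectory can be much faster
than this, and to find its exact order on examples. Theorem~\ref{upper} gives
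the bound $\exp(-ck^2\log k)$ for the regulators of Assumption~\ref{lq} and
generic initial states. For the regulator of \cite{hp}, Theorem~\ref{dirac}
shows that this order cannot be improved, and Theorem~\ref{several} shows that
it drops to $\exp(-\Theta(k))$ as soon as there are two initial states.
Theorem~\ref{dimension} gives an example with $n$ states and error
$\exp(-\Theta(k^{n+1}\log k))$. In all cases the constraints are balls
containing the unconstrained optimum. We are not aware of earlier rates of
order $\exp(-k^2)$ or smaller for a control hierarchy without finite
convergence.

The gain comes from the transcendence of the trajectory: on the curve
$(t,\cosh t)$, all the monomials in two variables are linearly independent,
and all of them can be used to approximate a function of time. This idea goes
back to Hermite's approximations of exponentials. The closest quantitative
results are the Bernstein--Walsh inequalities of Coman and Poletsky \cite{cp}
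for the graph of $e^t$, and of Kadyrov and Lawrence \cite{kl} for exponential
curves in higher dimension. The orders $k^2\log k$ and $k^{n+1}\log k$ appear
there, and our Lemma~\ref{coeff} is an elementary estimate of the same kind.
Those results measure how small a polynomial can be on a curve. Here the
polynomial must also satisfy the Hamilton--Jacobi--Bellman inequality away from
the curve, with an SOS certificate of comparable degree. Most of our work
concerns these two requirements.

\section{Linear quadratic control and its relaxations}

\subsection{Dual LP}

We consider the problem
\begin{equation}\label{ocp}
\begin{array}{llll}
v^*(t_0,x_0)&:=&\inf_u&\displaystyle\int_{t_0}^1 l(x(t),u(t))\,dt+l_T(x(1))\\
&&\mathrm{s.t.}&\dot x=Ax+Bu,\quad x(t_0)=x_0,\quad (x(t),u(t))\in X\times U,
\end{array}
\end{equation}
where $l$ and $l_T$ are quadratic, $X=\{|x|\leq r_X\}\subset\mathbb R^n$ and
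$U=\{|u|\leq r_U\}$, with $r_X,r_U>0$. Let
$\LL v:=\partial_tv+\nabla_xv\cdot(Ax+Bu)$. A function $v(t,x)$ is
\emph{admissible} for the dual LP if $l+\LL v\geq0$ on $[0,1]\times X\times U$
and $l_T-v(1,\cdot)\geq0$ on $X$. Then $v\leq v^*$, and along an optimal
trajectory $x^*$ from $(0,x_0)$,
\begin{equation}\label{along}
0\leq (v^*-v)(t,x^*(t))\leq (v^*-v)(0,x_0),\qquad t\in[0,1].
\end{equation}
These are \cite[Lemma 4 and Theorem 1]{hp}. Both follow here by integrating
$l+\LL v$ along trajectories.

For a probability measure $\xi_0$ on $X$, let $\eps_k(\xi_0)$ be the infimum of
$\int(v^*-v)(0,x)\,\xi_0(dx)$ over admissible polynomials of degree at most
$2k$. We write $\eps_k(x_0)$ for a Dirac mass. By (\ref{along}), this is also
the best uniform error along $x^*$.

\subsection{SOS certificates}

Let $\QQ_k$ be the cone of polynomials
\[
s_0+s_1\,t(1-t)+s_2\,(r_X^2-|x|^2)+s_3\,(r_U^2-|u|^2),
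\]
where the $s_i$ are SOS and each term has degree at most $2k$. Define
$\QQ_k^T$ likewise in the variable $x$ alone. The error $\sos_k$ of the
hierarchy is defined as $\eps_k$, with the stronger constraints
$l+\LL v\in\QQ_k$ and $l_T-v(1,\cdot)\in\QQ_k^T$. Thus $\eps_k\leq\sos_k$, and
both are nonincreasing.

Throughout, $k$ is large. The positive constants $c,C$ and all implied
constants may depend on the problem and its initial data, but not on $k$. We
write $P\preceq P'$ if $P'-P\in\QQ_r$ with $r=O(k)$. This relation can be
multiplied by a square of degree $O(k)$. A polynomial is \emph{moderate} if
it has degree $O(k)$ and coefficients bounded by $e^{O(k)}$. For degree
$O(k)$, this is equivalent to a bound $e^{O(k)}$ on a fixed box. We denote by
$\|P\|_1$ the sum of the moduli of the coefficients, and by $\bar P$ the
polynomial with conjugate coefficients.

We use the matrix Markov--Luk\'acs theorem \cite{ds}: a real symmetric matrix
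polynomial in $t$ of degree at most $2d$ which is positive semidefinite on
$[0,1]$ is a sum of terms $MM^\top$ and $t(1-t)MM^\top$ of degree at most $2d$,
with $M$ a real matrix polynomial.

\begin{lemma}[Elementary certificates]\label{cert}
Let $P,P_1,\dots,P_q$ be complex polynomials in $(t,x,u)$ of degree at most $d$.

(i) $C^d\|P\|_1^2-P\bar P\in\QQ_d$. Moreover, $1$ is interior to $\QQ_d$ in
the space of real polynomials of degree at most $2d$.

(ii) Suppose that $P(t,\cdot)=\sum_ic_i(t)P_i(t,\cdot)$ for $t\in[0,1]$, where
the $c_i$ are arbitrary functions with $|c_i|\leq\kappa_i$. Then
$q\sum_i\kappa_i^2P_i\bar P_i-P\bar P\in\QQ_{2d}$.
\end{lemma}

\begin{proof}
For monomials, (i) follows by induction from the ball constraints and
$1-t^2=(1-t)^2+2t(1-t)$. The Cauchy--Schwarz inequality, which is an SOS
identity, extends it to $P$. For monomials $M_1,M_2$ of degree at most $d$,
the identity $\pm2M_1M_2=(M_1\pm M_2)^2-M_1^2-M_2^2$ then shows that $1$ is
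interior.

For (ii), let $\mathbf p(t),\mathbf p_i(t)$ be the coefficient vectors with
respect to $(x,u)$. The matrix
$q\sum\kappa_i^2\mathbf p_i\mathbf p_i^*-\mathbf p\mathbf p^*$ is positive
semidefinite on $[0,1]$. Apply the Markov--Luk\'acs theorem to its real part,
and multiply on both sides by the vector of monomials.
\end{proof}

\section{Exponential sums}

Let $N\geq k^2$ be an integer, let $\mathscr B:=\mathbb C[[t]]/(t^N)$, and
write $\equiv$ for equality in $\mathscr B$. We take $N=k^2$, except in
Section~\ref{high}. The symbols
\[
\delta=k^{-k}e^{O(k)},\qquad \eta=k^{-N}e^{O(N)}
\]
stand for positive bounds of the indicated form, which may change from line
to line. Both absorb factors $e^{O(k)}$.

\begin{lemma}[Contact with a curve]\label{schwarz}
Let $x(t)$ be a fixed entire curve of exponential type and let $P$ be
moderate. If $P(t,x(t))$ vanishes to order $N-1$ at a point of $[0,1]$, then
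$|P(t,x(t))|\leq\eta$ on $[0,1]$.
\end{lemma}

\begin{proof}
The function is bounded by $e^{O(k^2)}$ on the disc of radius $k$ around that
point. Apply the Schwarz lemma.
\end{proof}

\subsection{A weighted norm}

For $f\in\mathscr B$ define
\begin{equation}\label{norm}
\|f\|:=\inf\Big\{\sum_i|c_i|W(s_i): f\equiv\sum_ic_ie^{s_it}\Big\},\qquad
W(s):=\Big(1+\frac{(|s|-2)_+^2}{k^2}\Big)^N,
\end{equation}
where the sums are finite and the $s_i$ are real. The next lemma is the dual
form of a Markov--Bernstein inequality and a restricted range inequality, both
familiar in weighted approximation \cite{sato}.

\begin{lemma}[Weighted norm]\label{weight}
The function $\log W$ is $N/k$-Lipschitz. Formula (\ref{norm}) defines a norm
with $\|tf\|\leq3(N/k)\|f\|$, and the infimum is unchanged if we require
$|s_i|\leq5k$.
\end{lemma}

\begin{proof}
Put $W_0(s)=(1+s^2/k^2)^N$. Then $|(\log W_0)'|\leq N/k$ and
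$W=\min_{|s_0|\leq2}W_0(\cdot-s_0)$. Any $N$ distinct exponentials span
$\mathscr B$. The dual of $\mathscr B$ consists of the functionals
$f\mapsto q(d/dt)f(0)$ with $\deg q<N$. Their dual norm is
$\sup_{\mathbb R}|q|/W$, which is finite, and multiplication by $t$ has adjoint
$q\mapsto q'$. By translation, it suffices to show that
$\sup|q'|/W_0\leq3(N/k)\sup|q|/W_0$, and that the last supremum is attained in
$[-4k,4k]$.

With $s=k\tan\theta$, the function $q/W_0$ is a trigonometric polynomial of
degree at most $2N$. Bernstein's inequality gives
$|(q/W_0)'(s)|\leq2(N/k)\sup|q|/W_0$, and the first claim follows. For
$|s|\geq k$, Chebyshev's inequality gives
$|q(s)|\leq(2|s|/k)^N\max_{[-k,k]}|q|$. Hence
$|q(s)|/W_0(s)\leq(4k/|s|)^N\max_{[-k,k]}|q|/W_0$, which proves the second.
\end{proof}

\subsection{Interpolation with moderate polynomials}

Call $\zeta(t)=\sum_{a\in\Sigma}b_ae^{at}$ \emph{two-sided} if it is real on
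$\mathbb R$, all $b_a$ are nonzero, and the nonempty finite set
$\Sigma=-\Sigma$ either lies in $\mathbb R\setminus\{0\}$ or has $0$ in the
interior of its convex hull in $\mathbb C$. Given weights $w_j$, and a
polynomial $S=\sum_jS_j(t)z^j$ in $z$ with continuous coefficients, put
\[
[S]:=\max_j\,w_j\max_{t\in[0,1]}|S_j(t)|.
\]
The next lemma imposes $k^2$ interpolation conditions at a cost of only
$e^{O(k)}$.

\begin{lemma}[Interpolation along a curve]\label{interp}
Let $\zeta$ be two-sided and $N=k^2$. There are a norm on $\mathscr B$, a
number $k\leq\rho=O(k)$, an integer $2\leq m=O(k)$, and weights
$1=w_0\leq\dots\leq w_m$ with $w_{j+1}\leq e^{O(k)}w_j$, such that:

(i) $\|tf\|\leq\rho\|f\|$, and $\|\zeta^j\|\leq e^{O(k)}w_j$ for $j\leq m$;

(ii) for each $f\in\mathscr B$ there is a polynomial $S(t,z)$, of degree less
than $m$ in $z$ and $O(k)$ in $t$, with $S(t,\zeta(t))\equiv f$ and
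$[S]\leq e^{O(k)}\|f\|$.
\end{lemma}

\begin{proof}
It is enough to prove (ii) up to a remainder of norm at most $\|f\|/2$. One
then repeats the construction on the remainder and sums a geometric series,
without increasing the degrees.

\emph{Real exponents.} Let $a=\max\Sigma$. Take the norm (\ref{norm}),
$\rho=3k$, $m=\lfloor5k/a\rfloor+1$ and $w_j=W(aj)$. The exponents of $\zeta^j$
lie in $[-aj,aj]$, so (i) holds. For $s>a$ we have
\[
\zeta^je^{st}=b_a^{-1}\Big(\zeta^{j+1}e^{(s-a)t}
-\sum_{a'\neq a}b_{a'}\zeta^je^{(s-a+a')t}\Big),
\]
and there is a symmetric identity for $s<-a$. In each new term, the quantity
$aj+|s|$ has not increased, and $|s|$ either is at most $a$ or has decreased
by a fixed amount. Start from a nearly optimal representation of $f$ with
exponents in $[-5k,5k]$. After $O(k)$ rounds of substitution we obtain
\[
f\equiv\sum_ic_i\zeta^{j_i}e^{s_it},\qquad |s_i|\leq a,\quad j_i<m,\quad
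\sum_i|c_i|w_{j_i}\leq e^{O(k)}\|f\|.
\]
Define $S$ by replacing $\zeta$ with $z$, and each $e^{s_it}$ with its Taylor
polynomial of degree less than $Dk$. Then $[S]\leq e^{O(k)}\|f\|$. By (i), the
remainder has norm at most $e^{Ck}\|f\|\sum_{\nu\geq Dk}(3ak)^\nu/\nu!$, with
$C$ independent of $D$. A large constant $D$ makes this at most $\|f\|/2$.

\emph{Complex exponents.} Here $h(t):=\max_a\mathrm{Re}(at)\geq c|t|$. For each
$b>0$, the function $e^{-h}|\zeta|$ has a positive lower bound on the points at
distance at least $b$ from the zeros of $\zeta$. Otherwise some translates
$e^{-h(t_\nu)}\zeta(t_\nu+\cdot)$, zero-free on $|t|<b$, would converge to a
nonzero exponential sum vanishing at $0$, contrary to Hurwitz's theorem. By
Jensen's formula, $\zeta$ has $O(r)$ zeros in $|t|\leq r$. Taking $b$ small, we
find $k\leq\rho=O(k)$ with $|\zeta|>e^{k+1}$ on $|t|=\rho$.

Since $|\zeta'|\leq e^{O(k)}$ on $|t|\leq\rho$, the coarea formula provides
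$\sigma\in[k,k+1]$ such that $\{|\zeta|=e^\sigma,\ |t|<\rho\}$ is smooth and has
length at most $e^{O(k)}$. Let $\Omega$ be the component of
$\{|\zeta|<e^\sigma\}$ containing $0$. It lies in $|t|<\rho$, and it contains a
disc $|t|\leq2c_0k$ on which $|\zeta|\leq e^{k/2}$. Define
\[
\|f\|:=\inf\{\sup\nolimits_\Omega|F|:F\text{ entire},\ F\equiv f\},\qquad
w_j:=(e^\sigma/2)^j.
\]
Then (i) holds for any $m=O(k)$.

For $|z|<e^\sigma$, let $\omega(\cdot,z)$ be the monic polynomial whose roots
are the solutions of $\zeta(t)=z$ in $\Omega$. By the argument principle, its
degree $d=O(k)$ is constant and its coefficients are holomorphic in $z$. Let
$|z|\leq e^\sigma/2$. The entire function $(\zeta-z)/\omega(\cdot,z)$ is bounded
by $e^{O(k)}\rho^{-d}$ on $|t|=2\rho$, hence on $\partial\Omega$. So
$|\omega|\geq e^{-O(k)}\rho^d$ on $\partial\Omega$, whereas
$|\omega|\leq(2\rho)^d$ in $\Omega$. Choose $F\equiv f$ with
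$\sup_\Omega|F|\leq2\|f\|$, and form its Hermite interpolant
\[
P(t,z):=\frac1{2\pi i}\int_{\partial\Omega}\frac{F(\lambda)}{\lambda-t}
\Big(1-\frac{\omega(t,z)}{\omega(\lambda,z)}\Big)d\lambda=\sum_{j\geq0}S_j(t)z^j.
\]
Each $S_j$ is a polynomial of degree less than $d$. On $|t|\leq c_0k$ we have
$P(t,\zeta(t))=F(t)$ and, by Cauchy's estimate in $z$,
$w_j|S_j|\leq e^{O(k)}\|f\|$. Keep the terms with $j<m$. The remainder
$\sum_{j\geq m}S_j\zeta^j$ is at most $e^{O(k)}(2e^{-k/2})^m\|f\|$ on this disc.
Its Taylor polynomial of degree less than $N$ is therefore at most
$e^{Ck^2}(2e^{-k/2})^m\|f\|$ on $\Omega$, with $C$ independent of $m$. Take for
$m$ a large multiple of $k$.
\end{proof}

\subsection{A lower estimate}

\begin{lemma}[Recovery of coefficients]\label{coeff}
Let $f(t)=\sum_{j=1}^JP_j(t)e^{s_jt}$, where $\deg P_j\leq2k$ and the $s_j$ are
real, of size $O(k)$, and at mutual distance at least $k^{-O(1)}$. Then
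\[
\max_j|P_j(0)|\leq\exp(O(Jk\log k))\max_{[0,1]}|f|.
\]
\end{lemma}

\begin{proof}
Note that $J\leq k^{O(1)}$. Put $h=1/(J(4k+1))$. The nodes $\theta_i=e^{s_ih}$
are bounded and at mutual distance at least $k^{-O(1)}$. Let $\Lambda$ be the
Lagrange polynomial equal to $1$ at $\theta_j$ and to $0$ at the other nodes,
so that $\|\Lambda\|_1\leq k^{O(J)}$. The polynomial
\[
q(\theta)=\sum_\nu q_\nu\theta^\nu:=
\sum_{i=2k+1}^{4k+1}\binom{4k+1}{i}\Lambda^i(1-\Lambda)^{4k+1-i}
\]
has degree at most $1/h$, and $\|q\|_1\leq k^{O(Jk)}$. It vanishes to order
$2k+1$ at the other nodes, and so does $1-q$ at $\theta_j$. Therefore
\[
\sum_\nu q_\nu f(\nu h)=\sum_i\big(P_i(h\theta\,\partial_\theta)q\big)(\theta_i)=P_j(0),
\]
which gives the estimate.
\end{proof}

\section{Approximation along one trajectory}

In the next two subsections, $\zeta$ is two-sided, $z=\ell(x)$ is a nonzero
real linear form in the state, and we use the notation of Lemma~\ref{interp}.

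\subsection{From entire functions to polynomials}

We imitate the holomorphic functional calculus, with a polynomial in $(t,z)$
in place of the resolvent $1/(\lambda-t)$. Let $S^{(\nu)}$ be given by
Lemma~\ref{interp} for $f=t^\nu$, so that $[S^{(\nu)}]\leq e^{O(k)}\rho^\nu$.
Taking real parts, we may assume that it is real. Define
\[
K_\lambda:=\sum_{\nu<k}\frac{t^\nu}{\lambda^{\nu+1}}
+\Big(\frac t\lambda\Big)^k\sum_{\nu<N}\frac{S^{(\nu)}}{\lambda^{\nu+1}},\qquad
Z_\lambda:=1-(\lambda-t)K_\lambda,
\]
and $G_\lambda:=K_\lambda(1+Z_\lambda+Z_\lambda^2)$. Then
$(\lambda-t)G_\lambda=1-Z_\lambda^3$ and
\[
Z_\lambda=\Big(\frac t\lambda\Big)^k
\Big(1-(\lambda-t)\sum_{\nu<N}\frac{S^{(\nu)}}{\lambda^{\nu+1}}\Big).
\]
For $2\rho\leq|\lambda|\leq3\rho$, these polynomials and their first derivatives
in $t,z,\lambda$ are uniformly moderate, and
\begin{equation}\label{Z}
Z_\lambda(t,\zeta(t))\equiv0,\qquad [Z_\lambda]\leq\delta.
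\end{equation}

Let $\mathscr E$ be the algebra of polynomials in $(x,u)$ whose coefficients
are entire functions of $t$ of exponential type, real on $\mathbb R$. For a
fixed $F\in\mathscr E$, the formula
\[
\Pi F:=\frac1{2\pi i}\oint_{|\lambda|=2\rho}F(\lambda,x,u)\,G_\lambda(t,z)\,d\lambda
\]
defines a real moderate polynomial. The map $\Pi$ is linear over
$\mathbb R[x,u]$. Since $G_\lambda=\lambda^{-1}+t\lambda^{-2}+O(\lambda^{-3})$
and $G_\lambda(0,z)=1/\lambda$, we have $\Pi1=1$, $\Pi t=t$, and $\Pi F=F$ at
$t=0$.

Write $P\sim P'$ if $P-P'=\int c_\lambda Z_\lambda^2\,d\lambda$, where the
integral is over the circles $|\lambda|=2\rho$ and $|\lambda|=3\rho$, and the
polynomials $c_\lambda$ are uniformly moderate and continuous in $\lambda$.

\begin{lemma}[Products and derivatives]\label{calculus}
For fixed $F,F_1,F_2\in\mathscr E$, we have $\Pi F_1\,\Pi F_2\sim\Pi(F_1F_2)$
and $\LL\Pi F\sim\Pi\LL F$.
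\end{lemma}

\begin{proof}
From $(\lambda-t)G_\lambda=1-Z_\lambda^3$ we get the resolvent identity
\[
G_\lambda G_\mu=\frac{G_\lambda-G_\mu}{\mu-\lambda}
+\frac{G_\mu Z_\lambda^3-G_\lambda Z_\mu^3}{\mu-\lambda}.
\]
Integrate it against $F_1(\lambda)F_2(\mu)$ over $|\lambda|=2\rho$,
$|\mu|=3\rho$. By Cauchy's formula the first fraction gives $\Pi(F_1F_2)$. The
second gives a term $\sim0$.

Both $\partial=\partial_z$ and $\partial=\partial_t+\partial_\lambda$ annihilate
$\lambda-t$, whence $\partial G_\lambda=3Z_\lambda^2\,\partial K_\lambda$. In
$\LL\Pi F$ we may therefore drop $\partial_zG_\lambda$ and replace
$\partial_tG_\lambda$ with $-\partial_\lambda G_\lambda$. An integration by
parts in $\lambda$ then gives $\Pi\LL F$.
\end{proof}

\subsection{Absorbing the errors}

The errors in Lemma~\ref{calculus} need not be of size $\eta$ away from the
curve. However, a single square dominates them.

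\begin{lemma}[Certificate of linear degree]\label{absorb}
Let $Y:=z-\Pi\zeta$ and fix $c>0$. If $g$ is a real polynomial with
$g\sim cY^2+s$, where $s$ is SOS of degree $O(k)$, then $g\succeq-\eta$.
\end{lemma}

\begin{proof}
Let $r$ be a multiple of $k$, large enough for all the certificates below.
Since $1$ is interior to $\QQ_r$, by separation it suffices to prove that
$L(g)\geq-\eta$, uniformly over linear functionals $L\geq0$ on $\QQ_r$ with
$L(1)=1$. Consider the Hilbert seminorm $\|P\|_L:=L(P\bar P)^{1/2}$. By
Lemma~\ref{cert}(i), multiplication by $z$ increases it by a factor at most
$C$, and multiplication by a moderate polynomial by a factor at most
$e^{O(k)}$.

\emph{Step 1: generators.} For $0\leq j<m$ we construct polynomials
\begin{equation}\label{Yj}
Y_j=z^j(z-\zeta)+E_j,\qquad Y_j(t,\zeta(t))\equiv0,\quad
\deg_zE_j<m,\quad [E_j]\leq\delta w_j,
\end{equation}
of degree $O(k)$. For $j=0$, in view of (\ref{Z}), take
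\[
Y_0:=z-\frac1{2\pi i}\oint\zeta(\lambda)K_\lambda\,d\lambda
=z-\zeta+\frac1{2\pi i}\oint\frac{\zeta(\lambda)Z_\lambda}{\lambda-t}\,d\lambda.
\]
For $j\geq1$, let $t^k\beta(t)$ be the remainder of the Taylor polynomial of
$\zeta$ of degree less than $k$. The coefficient of $t^\nu$ in $\beta$ is at
most $C^{k+\nu}/(k!\,\nu!)$. Hence $|\beta|\leq\delta$ on $[0,1]$, and
$\|\beta\zeta^j\|\leq\delta w_j$ by Lemma~\ref{interp}(i). Let $S$ interpolate
$\beta\zeta^j$ as in Lemma~\ref{interp}(ii), and take $E_j:=t^k(\beta z^j-S)$.

Let $\mathscr I$ be the space of complex polynomials $Z(t,z)$ with
$Z(t,\zeta(t))\equiv0$, $\deg_zZ\leq m$ and $\deg_tZ\leq d$. Here $d=O(k)$ is
chosen so that $\mathscr I$ contains all the $Y_j$ and $Z_\lambda$. Put
\[
M:=\max\{\|Z\|_L:Z\in\mathscr I,\ [Z]\leq1\}.
\]

\emph{Step 2: the generators control $M$.} Let $Z\in\mathscr I$ with
$[Z]\leq1$, and fix $t\in[0,1]$. Divide $Z$ by $z-\zeta(t)$. As the weights are
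nondecreasing, the coordinates of $Z(t,\cdot)$ in the basis formed by $1$ and
the $z^j(z-\zeta(t))/w_j$ are at most $e^{O(k)}$. This bound holds for every
polynomial of degree at most $m$ in $z$ and weighted norm at most $1$. By
(\ref{Yj}) and a Neumann series, it also holds in the basis formed by $1$ and
the $Y_j/w_j$. Evaluating at $z=\zeta(t)$ and using Lemma~\ref{schwarz}, we see
that the coordinate of $Z$ on $1$ is at most $\eta$. Lemma~\ref{cert}(ii) now
gives
\[
M\leq e^{O(k)}\max_j\|Y_j\|_L/w_j+\eta.
\]

\emph{Step 3: $Y$ controls the generators.} The polynomial
$Y_{j+1}-zY_j=E_{j+1}-zE_j$ belongs to $\mathscr I$ and has weighted norm at
most $\delta w_{j+1}$. Thus $\|Y_{j+1}\|_L\leq C\|Y_j\|_L+\delta w_{j+1}M$.
Moreover,
\[
Y_0-Y=\frac1{2\pi i}\oint\zeta(\lambda)K_\lambda(1+Z_\lambda)Z_\lambda\,d\lambda,
\]
and $\|Z_\lambda\|_L\leq\delta M$, so $\|Y_0\|_L\leq\|Y\|_L+\delta M$. By
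induction over the $O(k)$ values of $j$, we get
$\|Y_j\|_L/w_j\leq e^{O(k)}\|Y\|_L+\delta M$. Insert this in Step 2. Since
$\delta\to0$, we obtain $M\leq e^{O(k)}\|Y\|_L+\eta$.

Finally, $|L(c_\lambda Z_\lambda^2)|\leq\|c_\lambda Z_\lambda\|_L\|Z_\lambda\|_L
\leq\delta M^2$. Hence $L(g)\geq c\|Y\|_L^2-\delta M^2\geq-\eta$.
\end{proof}

\subsection{Convergence of the hierarchy}

\begin{assumption}[Regulator]\label{lq}
The pair $(A,B)$ is controllable, $l=x^\top Qx+u^\top Ru$ with $Q,R$ positive
definite, $l_T=0$, and
$\mathcal H:=\left(\begin{smallmatrix}A&-BR^{-1}B^\top\\-Q&-A^\top\end{smallmatrix}\right)$
is diagonalizable over $\mathbb C$.
\end{assumption}

Without the constraints, the optimal trajectory is given by the unique solution
of $\frac d{dt}(x^*,p^*)=\mathcal H(x^*,p^*)$ with $x^*(0)=x_0$ and $p^*(1)=0$.
The optimal control is $u^*=-R^{-1}B^\top p^*$ and the cost is
$p^*(0)\cdot x_0$.

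\begin{lemma}[Generic trajectories]\label{generic}
Under Assumption~\ref{lq}, there is a finite union $V$ of proper linear
subspaces such that, for $x_0\notin V$, the function $\zeta=\ell(x^*)$ is
two-sided for some real linear form $\ell$.
\end{lemma}

\begin{proof}
The spectrum $\Sigma$ of $\mathcal H$ is symmetric about both axes. By
controllability, an eigenvector $(x,p)$ with eigenvalue $a$ has $x\neq0$. It
also satisfies
$2\,\mathrm{Re}(a)\,\bar p^\top x=-\bar x^\top Qx-\bar p^\top BR^{-1}B^\top p<0$,
so $\mathrm{Re}(a)\neq0$. Hence $\Sigma$ has the required shape.

Since $Q$ is invertible, a left eigenvector also has a nonzero first block. So
$(x^*(1),0)$ has a nonzero component in each eigenspace, unless $x^*(1)$ lies in
one of finitely many proper subspaces. The linear map $x_0\mapsto x^*(1)$ is
injective, and we take for $V$ the union of their preimages. For $x_0\notin V$,
every $e^{at}$ has a nonzero vector coefficient in $x^*$. Choose $\ell$
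annihilating none of these vectors.
\end{proof}

\begin{theorem}[Superconvergence along a trajectory]\label{upper}
Let Assumption~\ref{lq} hold, let $x_0\notin V$, and suppose that $(x^*,u^*)$
stays in $X\times U$. Then, for some $c>0$ and all large $k$,
\[
\sos_k(x_0)\leq\exp(-ck^2\log k).
\]
\end{theorem}

\begin{proof}
Take $\ell$ and $\zeta$ from Lemma~\ref{generic}. Put $\tilde x=x-x^*(t)$,
$\tilde u=u-u^*(t)$, and
\[
\hat v:=p^*\cdot(2x-x^*)-\gamma|\tilde x|^2\in\mathscr E.
\]
Then $\hat v(0,x_0)=v^*(0,x_0)$, and the Hamiltonian equations give
\[
l+\LL\hat v=\tilde x^\top Q\tilde x+\tilde u^\top R\tilde u
-2\gamma\,\tilde x\cdot(A\tilde x+B\tilde u).
\]
Fix $\gamma>0$ so small that this form is positive definite. It is then
$c(z-\zeta)^2$ plus a sum of squares of elements of $\mathscr E$.
Lemmas~\ref{calculus} and~\ref{absorb} give $l+\LL\Pi\hat v\succeq-\eta$.

As $p^*(1)=0$, we can write $-\hat v=\gamma|\tilde x|^2+(1-t)F$ with
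$F\in\mathscr E$. The same two lemmas give
$-\Pi\hat v-(1-t)\Pi F\succeq-\eta$. Setting $t=1$ and $u=0$ in this certificate
shows that $\eta-\Pi\hat v(1,\cdot)\in\QQ^T_r$ with $r=O(k)$.

Consequently $v:=\Pi\hat v-\eta(2-t)$ is feasible at an order $O(k)$, and
$v(0,x_0)=v^*(0,x_0)-2\eta$. Since $\eta=\exp(-k^2\log k+O(k^2))$, the result
follows by rescaling $k$.
\end{proof}

\subsection{Exact order for the scalar regulator}

The regulator of \cite[Section 6.2]{hp} is
\begin{equation}\label{lqr}
\dot x=x+u,\qquad l=10x^2+u^2,\qquad l_T=0.
\end{equation}
We assume that the unconstrained optimal pairs from the support of $\xi_0$
stay in the interior of $X\times U$. For instance, $X=[-2,2]$ and $U=[-5,5]$
are suitable for initial states in $[-1,1]$. With $a=\sqrt{11}$ and
$y=e^{a(1-t)}$, put
\[
\phi:=(a-1)y+(a+1)/y,\qquad \psi:=10(y-1/y).
\]
Then $(x^*,p^*)=\theta(\phi,\psi)$, where $\theta$ is a fixed positive multiple
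of $x_0$. In a tube of fixed width around these trajectories,
$v^*=\chi(t)x^2$ with $\chi:=\psi/\phi$.

\begin{theorem}[One initial state]\label{dirac}
For problem (\ref{lqr}) with inactive constraints and $x_0\neq0$, there are
$c,C>0$ such that, for all large $k$,
\[
\exp(-Ck^2\log k)\leq\eps_k(x_0)\leq\sos_k(x_0)\leq\exp(-ck^2\log k).
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{upper}. Let $v$ be admissible, of degree at
most $2k$, with error $\eps$ at $(0,x_0)$. By (\ref{along}),
$|\theta^2\phi\psi-v(t,\theta\phi)|\leq\eps$ on $[0,1]$. Apply Lemma~\ref{coeff}
in the variable $1-t$, with the exponents $ja$, $|j|\leq2k$. It shows that
\[
E(y):=\theta^2\phi\psi-v(1,\theta\phi),
\]
viewed as a Laurent polynomial in $y$, has coefficients at most
$\eps\exp(O(k^2\log k))$. Now $\phi$ equals $2a$ both at $y=1$ and at
$y_1=(a+1)/(a-1)$, while $\psi$ vanishes at the first point only. Thus
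$E(y_1)-E(1)$ is a nonzero number independent of $v$, and the lower bound
follows.
\end{proof}

\section{Several initial conditions}

The mechanism of Theorem~\ref{upper} does not survive superposition. Two
optimal trajectories of (\ref{lqr}) never meet in real time. They do meet in
complex time, with different costates, and one polynomial cannot follow both
too closely.

\begin{theorem}[At least two initial states]\label{several}
For problem (\ref{lqr}) with inactive constraints, let $\xi_0$ be a probability
measure which is not a Dirac mass. There are $c,C>0$ such that, for all large $k$,
\[
e^{-Ck}\leq\eps_k(\xi_0)\leq\sos_k(\xi_0)\leq e^{-ck}.
\]
\end{theorem}

\begin{proof}
The function $\chi$ is analytic near $[0,1]$, with $\chi(1)=0$ and
$10+\dot\chi+2\chi-\chi^2=0$. Choose a polynomial $\chi_k$ of degree $k$, with
$\chi_k(1)=0$, at $C^1$ distance $O(e^{-ck})$ from $\chi$. Its residual $r_k$ in
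this equation is bounded on $[0,1]$ by some $b=O(e^{-ck})$. The polynomial
$v=\chi_kx^2-br_X^2(1-t)$ vanishes at $t=1$, and
\[
l+\LL v=(u+\chi_kx)^2+(r_k+b)x^2+b(r_X^2-x^2)\in\QQ_{k+1}.
\]
This proves the upper bound.

Conversely, let $v$ be admissible, of degree at most $2k$, with averaged error
at most $\eps\in(0,1]$. Fix two disjoint compact subsets of the support of
$\xi_0$, each of positive mass. Each contains an initial state with error
$O(\eps)$. By (\ref{along}), $v^*-v=O(\eps)$ along two trajectories
$\theta_1\phi$ and $\theta_2\phi$ with $|\theta_1-\theta_2|\geq c$.

The curves $\theta_1\phi(t)+bt$ are feasible when $|b|$ is below a fixed
constant. Integrating $l+\LL v\geq0$ along them gives $v\geq-C$, and also
$v\leq v^*\leq C$ there. These curves cover a square of fixed size, so $v$ is
moderate. On each section of the tube around $\theta_i\phi$, the function
$v^*-v$ is nonnegative, is $O(\eps)$ at the centre, and has second derivative
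at most $e^{O(k)}$. Taylor's formula with steps $\pm c\sqrt\eps$ bounds its first
derivative at the centre by $e^{O(k)}\sqrt\eps$. Hence the entire function
\[
F(t):=\partial_xv(t,\theta_1\phi)-\partial_xv(t,\theta_2\phi)-2(\theta_1-\theta_2)\psi
\]
is at most $e^{O(k)}\sqrt\eps$ on $[0,1]$, and at most $e^{O(k)}$ on any fixed
disc. Let $t_*$ be a complex time at which $y^2=-(a+1)/(a-1)$. There $\phi=0$
and $\psi\neq0$, so $|F(t_*)|\geq c$. The two-constants theorem, applied in a
fixed disc slit along $[0,1]$, gives $c\leq e^{O(k)}\eps^\kappa$ for a fixed
$\kappa>0$. Thus $\eps\geq e^{-Ck}$.
\end{proof}

This applies in particular to the uniform distribution on $[-1,1]$ used in
\cite{hp}. On that example, the two convergence theorems of \cite{hp} therefore
hold at different orders.

\section{Examples in higher dimension}\label{high}

Let $n\geq2$, $a_i:=(-1)^i2^{(i-1)/n}$ for $i=1,\dots,n$, and
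$\mathbf 1:=(1,\dots,1)$. Consider
\begin{equation}\label{example}
\dot x_i=a_ix_i+u_i,\quad x_i(0)=e^{-a_i},\qquad l=|u|^2,\qquad
l_T=-2^{-16}|x-\mathbf 1|^2.
\end{equation}
Put $\tau=t-1$. The zero control has cost $0$ and trajectory
$x_i^*=e^{a_i\tau}$, which we assume to lie in $X$. In this section
$N=k^{n+1}$, congruences are modulo $\tau^N$, and $\|\cdot\|$ is the norm
(\ref{norm}) in the variable $\tau$. On the trajectory, the monomial
$x^\alpha$ equals $e^{\omega_\alpha\tau}$, where $\omega_\alpha:=a\cdot\alpha$.

\begin{lemma}[Spacing of the exponents]\label{spacing}
For nonzero $\beta\in\mathbb Z^n$ we have $|a\cdot\beta|\geq c|\beta|^{1-n}$.
There is $m=O(k)$ such that every $s\in[-5k,5k]$ is within $k^{1-n}$ of some
$\omega_\alpha$ with $\alpha\in\mathbb N^n$, $|\alpha|\leq m$.
\end{lemma}

\begin{proof}
The number $a\cdot\beta$ is a nonzero algebraic integer of $\mathbb Q(2^{1/n})$
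whose conjugates are $O(|\beta|)$. Its norm is at least $1$ in modulus, which
gives the first claim. It follows that the lattices
\[
\{(\beta_1/K,\dots,\beta_{n-1}/K,\,K^{n-1}a\cdot\beta):\beta\in\mathbb Z^n\},\qquad K\geq1,
\]
which have covolume $|a_n|$, have no nonzero vector shorter than a fixed
constant. By Minkowski's second theorem their covering radii are bounded. Take
for $K$ a large multiple of $k$. Then for each $\xi\in\mathbb R^n$ there is
$\alpha\in\mathbb Z^n$ with $|\alpha-\xi|\leq Ck$ and
$|a\cdot(\alpha-\xi)|\leq k^{1-n}$. Since $a$ is orthogonal to a vector with
positive entries, we can choose $\xi$ of size $O(k)$ with $a\cdot\xi=s$ and all
entries at least $Ck$.
\end{proof}

\begin{theorem}[Exact order with $n$ states]\label{dimension}
For problem (\ref{example}) there are $c,C>0$ such that, for all large $k$,
\[
\exp(-Ck^{n+1}\log k)\leq\eps_k(x_0)\leq\sos_k(x_0)\leq\exp(-ck^{n+1}\log k).
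\]
\end{theorem}

\begin{proof}
In Steps 1--3, multi-indices satisfy $|\alpha|\leq m$. Put
$w_\alpha:=W(\omega_\alpha)$, so that $w_\alpha=1$ for $|\alpha|\leq1$. For
$P=\sum P_\alpha(t)x^\alpha$, put
$[P]:=\max_\alpha w_\alpha\max_{[0,1]}|P_\alpha|$.

\emph{Step 1: interpolation.} Every $f\in\mathscr B$ is congruent to
$S(t,x^*(t))$ for a polynomial $S$ of degree $O(k)$ with
$[S]\leq e^{O(k)}\|f\|$. To see this, write $f\equiv\sum c_ie^{s_i\tau}$ with
$|s_i|\leq5k$ and $\sum|c_i|W(s_i)\leq2\|f\|$. Choose $\omega_{\alpha_i}$ within
$k^{1-n}$ of $s_i$. By Lemma~\ref{weight}, $w_{\alpha_i}\leq e^kW(s_i)$, and
multiplication by $(s_i-\omega_{\alpha_i})\tau$ has norm at most $3k$. Replace
$e^{s_i\tau}$ with $x^{\alpha_i}$ times the Taylor polynomial of
$e^{(s_i-\omega_{\alpha_i})\tau}$ of degree less than $20k$. The remainder has
norm at most $2e^k\|f\|\sum_{\nu\geq20k}(3k)^\nu/\nu!\leq\|f\|/2$, and we iterate.

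\emph{Step 2: approximate eigenfunctions.} Let $d=Dk$, where the constant
integer $D$ will be chosen large. Write $\delta_D$ for bounds $D^{-d}e^{O(d)}$
whose implied constant is independent of $D$. Such a bound is below any
prescribed $e^{-Ck}$ if $D$ is large. For $\alpha\neq0$, Taylor's formula reads
\[
e^{\omega_\alpha\tau}=T_\alpha(\tau)+\frac{(\omega_\alpha\tau)^d}{d!}f_\alpha(\tau),
\qquad \deg T_\alpha<d,
\]
where $f_\alpha$ is an average of the functions $e^{b\omega_\alpha\tau}$,
$0\leq b\leq1$. So $\|f_\alpha\|\leq w_\alpha$. Let $S^\alpha$ interpolate
$f_\alpha$ as in Step 1, and set
\[
Y_\alpha:=\frac{x^\alpha-e^{\omega_\alpha\tau}}{w_\alpha}+E_\alpha,\qquad
E_\alpha:=\frac{(\omega_\alpha\tau)^d}{d!\,w_\alpha}(f_\alpha-S^\alpha).
\]
Then $Y_\alpha$ is a polynomial, which we may take real, and
$Y_\alpha(t,x^*)\equiv0$. Let $\mathcal D:=\partial_t+\sum a_ix_i\partial_{x_i}$ and
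\[
H_\alpha:=(\mathcal D-\omega_\alpha)Y_\alpha=(\mathcal D-\omega_\alpha)E_\alpha.
\]
Since $|\omega_\alpha|=O(k)$, we have $[E_\alpha]\leq\delta_D$. Markov's
inequality for the coefficients of $S^\alpha$ gives $[H_\alpha]\leq\delta_D$ as
well. For fixed $D$, Lemma~\ref{schwarz} bounds $Y_\alpha$ and $H_\alpha$ by
$\eta$ on the trajectory.

Fix $t\in[0,1]$. The coordinates of $P(t,\cdot)$ in the basis formed by $1$ and
the $Y_\alpha-E_\alpha$ are at most $e^{O(k)}[P]$. For large $D$, the same holds
in the basis formed by $1$ and the $Y_\alpha$. The coordinates of $H_\alpha$ are
thus at most $\delta_D$, and evaluation at $x^*(t)$ shows that the coordinate on
$1$ is at most $\eta$. By Lemma~\ref{cert}(ii),
\begin{equation}\label{H}
\sum_{\alpha\neq0}H_\alpha^2\preceq\delta_D\sum_{\alpha\neq0}Y_\alpha^2+\eta.
\end{equation}

\emph{Step 3: the subsolution.} Let
$h_\alpha:=\gamma_\alpha(2-t)^{8|\alpha|+6}$, where $\gamma_\alpha=2^{-16}$ if
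$|\alpha|=1$ and $\gamma_\alpha=e^{-C_1k}$ if $|\alpha|>1$. Each $h_\alpha$ is a
square, and $-\dot h_\alpha\geq(2\omega_\alpha+3)h_\alpha$ on $[0,1]$ because
$|a_i|<2$. We have
$\LL Y_\alpha=\omega_\alpha Y_\alpha+H_\alpha+\nabla Y_\alpha\cdot u$. Completing
squares and using the Markov--Luk\'acs theorem, we obtain
\[
\LL(-h_\alpha Y_\alpha^2)\succeq
h_\alpha Y_\alpha^2-h_\alpha H_\alpha^2-h_\alpha(\nabla Y_\alpha\cdot u)^2.
\]
Lemma~\ref{cert}(i) gives
\[
(\nabla Y_\alpha\cdot u)^2\preceq2(\nabla x^\alpha\cdot u)^2+\delta_D|u|^2,\qquad
(\nabla x^\alpha\cdot u)^2\preceq e^{O(k)}|u|^2.
\]
For $|\alpha|=1$ we have $h_\alpha\leq1/4$, so the corresponding terms
$2h_\alpha(\nabla x^\alpha\cdot u)^2$ contribute at most $|u|^2/2$. Choose $C_1$
large, and then $D$ large. We get $e^{-C_1k}\leq h_\alpha\leq1$ and
$\sum h_\alpha(\nabla Y_\alpha\cdot u)^2\preceq|u|^2$. By (\ref{H}), we also get
$\sum h_\alpha(Y_\alpha^2-H_\alpha^2)\succeq-\eta$. Therefore
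\[
v:=-\sum_{\alpha\neq0}h_\alpha Y_\alpha^2-\eta(1-t)
\]
satisfies $l+\LL v\succeq0$. At $t=1$, the $Y_\alpha$ with $|\alpha|=1$ are the
polynomials $x_i-1$, so $l_T-v(1,\cdot)$ is SOS. Finally, $v(0,x_0)\geq-\eta$.
Letting $k\to\infty$ shows that $v^*(0,x_0)=0$ and that $x^*$ is optimal. The
upper bound follows by rescaling $k$.

\emph{Step 4: the lower bound.} Let $v$ be admissible, of degree at most $2k$,
with error $\eps$. Since $v^*=0$ along $x^*$, (\ref{along}) gives
$|v(t,x^*(t))|\leq\eps$. By Lemma~\ref{spacing}, we may apply Lemma~\ref{coeff}
in the variable $1-t$ with $J=O(k^n)$. The term with exponent $0$ yields
$|v(1,0)|\leq\eps\exp(O(k^{n+1}\log k))$. On the other hand,
$v(1,0)\leq l_T(0)=-2^{-16}n$. The lower bound follows.
\end{proof}

A polynomial of degree $2k$ in $(t,x)$ has $\Theta(k^{n+1})$ coefficients. In
Theorems~\ref{dirac} and~\ref{dimension}, the hierarchy thus delivers
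$\Theta(\log k)$ correct digits per coefficient. These statements are
asymptotic and concern exactly solved relaxations. Note also that
(\ref{example}) does not satisfy Assumption~\ref{lq}. We have not determined
the exact order for generic regulators with $n\geq2$, nor whether $n+1$ is the
largest exponent possible with $n$ states.

\end{document}
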